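# SIMULTANEOUSLY OPTIMAL PROJECTION COUNTS FOR THE SFPMOS PROBLEM WITH FINITE-RANK OUTPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many projections onto each output set are needed to solve a consistent split feasibility problem with $N$ output sets in Hilbert spaces. The operators have finite ranks $m_i$, and the operators and the input set are known. We construct one deterministic method that reaches relative accuracy $\varepsilon$ with $O(m_i\log(2N/\varepsilon))$ projections onto the $i$th output set, for all $i$ at once and with no regularity assumption. A restarted version converges strongly to the nearest solution. Conversely, if $m_i\ge4$ and $\varepsilon$ is small enough, every deterministic method needs order $m_i\log(1/\varepsilon)$ such projections in the worst case, even if it is told all the other sets. The converse rests on a lower bound for deterministic projection methods for two convex sets in a fixed dimension.

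**Keywords.** Cutting planes; Lower bound; Metric projection; Multiple output sets; Split feasibility problem.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $C\subset H$ and $Q_i\subset H_i$ be nonempty closed convex sets, and let $A_i:H\to H_i$ be bounded linear operators. The split feasibility problem with multiple output sets (SFPMOS) of Reich, Truong and Mai [13] asks for a point of

$$\mathscr S=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1.1}$$

The case $N=1$ is due to Censor and Elfving [2], and its standard solver is Byrne's CQ method [1]. Xue and Cui [17] treated (1.1) by combining the step

$$z_n=x_n-r_n\sum_{i=0}^N A_i^*(A_ix_n-P_{Q_i}A_ix_n),\qquad A_0=I,\quad Q_0=C,\tag{1.2}$$

with a projection of $x_0$ onto two half-spaces. They proved strong convergence to $P_{\mathscr S}(x_0)$ for a stepsize that uses no operator norms, but gave no rate. Schemes of this type can be sublinear even for two half-planes [11]. A recent analysis of simultaneous methods obtains a linear rate under a quadratic growth condition [4].

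Methods such as (1.2) project onto every output set equally often. The outputs, however, may differ greatly in size, and a projection onto one of them may be expensive. How many projections does each output really need? Must a small output be consulted more often because it is coupled to many large ones?

We answer these questions when each $A_i$ has finite rank $m_i\ge1$. Given $R\ge\operatorname{dist}(x_0,\mathscr S)$ and $0<\varepsilon\le1$, call $x$ an *$\varepsilon$-solution* if

$$x\in C,\qquad \operatorname{dist}(A_ix,Q_i)\le\varepsilon R\|A_i\|\quad(1\le i\le N).\tag{1.3}$$

The set $C$ and the operators are known, and only projections onto the $Q_i$ are counted. We prove the following.

* One deterministic method finds an $\varepsilon$-solution with at most $300\,m_i\log(9N/\varepsilon)$ projections onto $Q_i$, for every $i$ simultaneously (Theorem 4.4). The other ranks and the dimension of $H$ do not enter.
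* If $m_i\ge4$ and $\varepsilon$ is small enough, every deterministic method needs at least $c\,m_i\log(1/\varepsilon)$ projections onto $Q_i$ on some instance, where $c>0$ is absolute (Theorem 5.3).

In this range there is therefore no trade-off between the outputs: all their optimal costs are attained together, up to an absolute factor.

The closest upper bound known to us is that of Dong, Jiang, Lee, Padmanabhan and Ye [5]. They minimize a sum of convex functions of $m_i$ variables with $\widetilde O(\sum_i m_i\log(1/\varepsilon))$ subgradient calls *in total*; see also [7] for a distributed version. A bound on the total allows one small output to be charged for all the others. Even a bound on a sum with weights fixed in advance loses a factor $N$ when it is applied to all outputs at once. Theorem 4.3 bounds the calls to each summand separately, with only an additive term $O(m_i\log N)$.

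The classical lower bound $d\log(1/\varepsilon)$ in $\mathbb R^d$ [10] concerns subgradient and separation oracles. It does not apply to projections, since one projection already finds a point of a single set. The proximal lower bounds of Woodworth and Srebro [16] let the dimension grow with the number of queries. Theorem 5.2 gives the order $d\log(1/\varepsilon)$, as $\varepsilon\to0$, for deterministic projection methods for two sets in each fixed dimension $d\ge2$. We have not found this bound in the literature.

Our method uses inner and outer models, as in [5], inscribed ellipsoids [15], and cuts that are affine minorants of Fitzpatrick functions [6]. Its reweighting recalls Clarkson's [3]. The new ingredient is Lemma 4.1, in which a sum of powers of volumes replaces the usual logarithm of a volume. The lower bound uses a resisting oracle in the sense of [10] and Pierra's product space [12].

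Section 2 contains the model and some lemmas. Section 3 reduces (1.1) to a minimization problem. Section 4 presents the method, and Section 5 proves the lower bounds.

## 2. PRELIMINARIES

We write $\mathbb B$ for a closed Euclidean unit ball, $|K|$ for volume, and $\log$ for the natural logarithm.

**Definition 2.1.** A *projection method* is a deterministic procedure that receives $x_0,R,\varepsilon,C$ and $A_1,\dots,A_N$. It learns about $Q_i$ only by requesting $P_{Q_i}(p)$ at points $p$ of its choice. It must stop with an $\varepsilon$-solution whenever $\operatorname{dist}(x_0,\mathscr S)\le R$. For fixed $x_0,R,\varepsilon$ and operators, its *$i$th cost* is the supremum, over these instances, of the number of projections onto $Q_i$.

The next lemma is standard; compare [17, Lemma 2.6].

**Lemma 2.2.** *Let $\mathscr S\neq\emptyset$ and $x_k\in C$. If $\operatorname{dist}(A_ix_k,Q_i)\to0$ for every $i$ and $\limsup_k\|x_k-x_0\|\le\operatorname{dist}(x_0,\mathscr S)$, then $x_k\to P_{\mathscr S}(x_0)$ strongly.*

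*Proof.* By weak lower semicontinuity, every weak cluster point lies in $\mathscr S$ and is no farther from $x_0$ than $P_{\mathscr S}(x_0)$. Thus $x_k-x_0$ converges weakly to $P_{\mathscr S}(x_0)-x_0$, and the norms converge as well. □

A convex body is *isotropic* if its uniform probability measure has mean $0$ and covariance $I$.

**Lemma 2.3.** *Let $K\subset\mathbb R^d$ be a convex body with covariance matrix $\Sigma$.*

1. $(\det\Sigma)^{1/2}\ge|K|(2\pi e)^{-d/2}$.
2. *If $K$ is isotropic, its marginal density on any $k$-dimensional subspace is at least $2^{-8k}$ on the ball of radius $1/9$ about $0$.*

Part (1) says that the Gaussian maximizes entropy for a given covariance. Part (2) is [9, Theorem 5.14], since the marginals are isotropic and log-concave.

We shall need to cut a body while prescribing its new centroid. Centroids of caps are studied in [8].

**Lemma 2.4.** *Let $K$ be isotropic, let $E$ be a subspace with $\dim E\le3$, and let $\|v\|\le1/18$ and $0<\delta\le1/18$. There is a convex body $K'\subset K$ with centroid $v$ such that*

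$$\|P_E(\xi-v)\|\le\delta\quad(\xi\in K'),\qquad |K'|\ge2^{-32}\delta^4|K|.$$

*If $F^2$ is its covariance matrix, with $F\succ0$, then $\|F\|^2\le|K|/|K'|$ and $\|FP_E\|\le\delta$.*

*Proof.* Put $K''=\{\xi\in K:\|P_E(\xi-v)\|\le\delta\}$. For $\lambda\neq0$, apply Lemma 2.3(2) to a half-ball of radius $\delta$ centered at the projection of $v$ in $E+\mathbb R\lambda$. This space has dimension at most four, so

$$|\{\xi\in K'':\langle\lambda,\xi-v\rangle\ge0\}|\ge2^{-32}\delta^4|K|.\tag{2.1}$$

Hence the differentiable convex function $\lambda\mapsto\int_{K''}(1+\langle\lambda,\xi-v\rangle)_+\,d\xi$ is coercive. At a minimizer $\lambda$, put $K'=\{\xi\in K'':1+\langle\lambda,\xi-v\rangle\ge0\}$. The vanishing of the gradient says that $K'$ has centroid $v$, and (2.1) gives the volume bound.

The variance of $\langle a,\xi\rangle$ on $K'$ is at most its second moment there, which is at most $\|a\|^2|K|/|K'|$. For $a\in E$, the variance is also at most $\delta^2\|a\|^2$. □

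## 3. REDUCTION TO A MINIMIZATION PROBLEM

Consider the problem

$$\min_{x\in X}\ f(x),\qquad f(x)=f_0(x)+\sum_{i=1}^N M_if_i(B_ix).\tag{3.1}$$

Here $X\subset H$ is nonempty, closed, bounded and convex, $f_0$ is convex and continuous, and $M_i>0$. Each $B_i:H\to\mathbb R^{m_i}$ is continuous and affine, with $B_i(X)\subset\mathbb B$. These data are known. Each $f_i:\mathbb R^{m_i}\to\mathbb R$, $i\ge1$, is convex and $1$-Lipschitz. A *call* to $f_i$ returns its value and one subgradient at a chosen point.

For the SFPMOS, identify the range of $A_i$ isometrically with $\mathbb R^{m_i}$. Choose tolerances $\varepsilon_i\in(0,1]$ and set

$$\begin{gathered}X=\{x\in C:\|x-x_0\|\le R\},\qquad f_0(x)=\frac{\|x-x_0\|^2}{R^2},\qquad M_i=\frac2{\varepsilon_i},\\ B_ix=\frac{A_i(x-x_0)}{R\|A_i\|},\qquad f_i(y)=\frac{\operatorname{dist}(A_ix_0+R\|A_i\|y,\,Q_i)}{R\|A_i\|}.\end{gathered}\tag{3.2}$$

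One projection implements a call to $f_i$. Indeed, let $p=A_ix_0+R\|A_i\|y$ and $q=P_{Q_i}p$. A subgradient is the component of $(p-q)/\|p-q\|$ in the range of $A_i$, or $0$ if $p=q$.

**Theorem 3.1.** *Let $\operatorname{dist}(x_0,\mathscr S)\le R$ and $0<\delta\le1$, and use the data (3.2). If $\hat x\in X$ and $f(\hat x)\le\min_Xf+\delta$, then*

$$\operatorname{dist}(A_i\hat x,Q_i)\le\varepsilon_iR\|A_i\|\quad(1\le i\le N),\qquad \|\hat x-x_0\|^2\le\operatorname{dist}(x_0,\mathscr S)^2+\delta R^2.\tag{3.3}$$

*Proof.* Comparison with $P_{\mathscr S}(x_0)$ gives $f(\hat x)\le\operatorname{dist}(x_0,\mathscr S)^2/R^2+\delta\le2$. Every summand of $f$ is nonnegative. □

We return to the general problem (3.1). Suppose that $f_i$ has been called on a finite set $J_i\subset\mathbb B$ containing $0$. Define

$$\begin{gathered}\underline f_i(y)=\max\{f_i(v)+\langle g,y-v\rangle:\ g\text{ was returned at }v\in J_i\},\\ b_i(u)=\min_{v\in J_i}\big(f_i(v)-\langle u,v\rangle\big),\qquad \overline f_i(y)=\max_{\|u\|\le1}\big(\langle u,y\rangle+b_i(u)\big).\end{gathered}$$

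Then $\underline f_i\le f_i\le\overline f_i$. For the second inequality, take $u\in\partial f_i(y)$. Let $\underline\mu$ and $\overline\mu$ be the minimum values of (3.1) with all $f_i$ replaced by $\underline f_i$ and by $\overline f_i$, respectively. Both minima are attained, because $X$ is weakly compact.

Put $k_i=2m_i+1$, and define

$$D(u)=\min_{x\in X}\Big(f_0(x)+\sum_iM_i\langle u_i,B_ix\rangle\Big),$$

$$Z=\Big\{(B_ix,u_i,t_i)_{i=1}^N:\ x\in X,\ \|u_i\|\le1,\ f_0(x)+\sum_iM_it_i\le D(u)\Big\}\subset\prod_i\mathbb R^{k_i}.$$

The function $D$ is concave and continuous, so $Z$ is convex. It is closed by weak compactness of $X$. By the definition of $D$, every $(y_i,u_i,t_i)_i\in Z$ satisfies $\sum_iM_i(t_i-\langle u_i,y_i\rangle)\le0$. In particular,

$$t_i\le\langle u_i,y_i\rangle\quad\text{for at least one }i.\tag{3.4}$$

To a call of $f_i$ at $v$ that returns $g$, we associate the half-space

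$$\mathscr E(v,g)=\{(y,u,t)\in\mathbb R^{k_i}:\langle g,y-v\rangle+\langle u,v\rangle\le t\}.$$

**Lemma 3.2.** *Suppose that $\overline\mu-\underline\mu>\delta>0$, and put $\rho_i=\min\{1,\delta/(NM_i)\}$. There is $z^*\in Z$ such that, for every $i$, the ball $z_i^*+\frac{\rho_i}2\mathbb B$ lies in $[-5,5]^{k_i}$ and in all half-spaces associated with the calls to $f_i$.*

*Proof.* Let $x^*$ attain $\underline\mu$, and put $y_i^*=B_ix^*$ and $s_i=\underline f_i(y_i^*)$. By the minimax theorem [14], there are $u_i^*\in\mathbb B$ with

$$\overline\mu=D(u^*)+\sum_iM_ib_i(u_i^*).$$

Set $t_i^*=s_i-b_i(u_i^*)+\rho_i$ and $z_i^*=(y_i^*,u_i^*,t_i^*)$. Then

$$f_0(x^*)+\sum_iM_it_i^*\le\underline\mu-\overline\mu+D(u^*)+\delta<D(u^*),$$

so $z^*\in Z$. For a call at $v$ that returned $g$,

$$\langle g,y_i^*-v\rangle+\langle u_i^*,v\rangle\le\big(s_i-f_i(v)\big)+\big(f_i(v)-b_i(u_i^*)\big)=t_i^*-\rho_i.$$

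The normal $(g,v,-1)$ has norm less than $2$, so the ball lies in $\mathscr E(v,g)$. Finally, $|s_i-f_i(0)|\le1$ and $f_i(0)-2\le b_i(u_i^*)\le f_i(0)$. Hence $-1\le t_i^*\le4$, and the ball lies in the cube. □

## 4. ITERATIVE METHOD WITH VARIABLE WEIGHTS

Let $\Pi_i\subset\mathbb R^{k_i}$ be bounded polyhedra and let $w_i>0$. A *configuration* consists of $z\in Z$ and positive semidefinite matrices $L_i$ such that $z_i+L_i\mathbb B\subset\Pi_i$ for every $i$. Its *value* is

$$\sum_{i=1}^N w_i(\det L_i)^{1/(2k_i)}.\tag{4.1}$$

The configurations form a compact convex set. By Minkowski's determinant inequality, (4.1) is concave on it.

The following lemma is the key to the method. A cut in one block pays for an increase in the weight of that same block.

**Lemma 4.1.** *Suppose that some configuration has all its matrices positive definite. Let $(z,L)$ maximize (4.1), with value $V$. Fix $i$, intersect $\Pi_i$ with a half-space whose interior does not contain $z_i$, and multiply $w_i$ by $1+1/(64k_i)$. Then every configuration for the new data has value at most $V$.*

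*Proof.* Every $L_j$ is positive definite. Otherwise, mix $(z,L)$ with a positive definite configuration, giving the latter weight $\theta$. A vanishing term of (4.1) gains order $\sqrt\theta$, while the others lose $O(\theta)$. This contradicts maximality.

Write the constraints as $\langle g_{jt},z_j\rangle+\|L_jg_{jt}\|\le h_{jt}$, scaled so that the vectors $e_{jt}=L_jg_{jt}$ have norm one. The configuration $(z,L/2)$ satisfies them strictly. Thus there are Lagrange multipliers $\nu_{jt}\ge0$, supported on the active constraints.

Let $T_j$ be the $j$th term of (4.1) at $(z,L)$, and put $\lambda_{jt}=2k_j\nu_{jt}/T_j$. Stationarity with respect to $L_j^2$ gives

$$\sum_t\lambda_{jt}e_{jt}e_{jt}^{\top}=I,\qquad\text{and hence}\qquad\sum_t\lambda_{jt}=k_j.\tag{4.2}$$

Let $(z',L')$ be a configuration for the new data, and set

$$\alpha_{jt}=\langle g_{jt},z_j'-z_j\rangle,\qquad a_j=-\frac1{2k_j}\sum_t\lambda_{jt}\alpha_{jt},\qquad\tau_j=\Big(\frac{\det L_j'}{\det L_j}\Big)^{1/(2k_j)}.$$

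Since $z$ maximizes the Lagrangian over $Z$,

$$\sum_jT_ja_j=-\sum_{j,t}\nu_{jt}\alpha_{jt}\le0.\tag{4.3}$$

Fix a block and omit its index. Put $Y=(L^{-1}L'^2L^{-1})^{1/2}$. For each active constraint, $\|Ye_t\|=\|L'g_t\|\le1-\alpha_t$. By (4.2) and the arithmetic–geometric mean inequality,

$$\operatorname{tr}Y\le k(1+2a),\qquad\tau\le\frac{\operatorname{tr}Y^{1/2}}k,\qquad\tau^2\le\frac{\operatorname{tr}Y}k.$$

Consequently, in every block,

$$\tau\le\frac{1+\tau^2}2\le1+a.\tag{4.4}$$

Now consider block $i$, and let $r=\|L^{-1}(z'-z)\|$. Then $|\alpha_t|\le r$, and (4.2) gives $\sum_t\lambda_t\alpha_t^2=r^2$. We use the identity $\sqrt s=\frac12(1+s)-\frac12(\sqrt s-1)^2$ in two ways.

First, $\langle Y^{1/2}e_t,e_t\rangle\le\|Ye_t\|^{1/2}$, so

$$\operatorname{tr}Y^{1/2}\le\sum_t\lambda_t\sqrt{1-\alpha_t}=k(1+a)-\sum_t\frac{\lambda_t\alpha_t^2}{2(1+\sqrt{1-\alpha_t})^2}\le k(1+a)-\frac{(\sqrt{1+r}-1)^2}2.$$

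Second, let $g$ be the outer normal of the new half-space, scaled so that $\|Lg\|=1$. Then

$$\|YLg\|=\|L'g\|\le-\langle g,z'-z\rangle\le r.$$

Thus $Y$ has an eigenvalue that is at most $r$. For $r\le1$, applying the identity to the eigenvalues gives

$$\operatorname{tr}Y^{1/2}\le\frac{k+\operatorname{tr}Y}2-\frac{(1-\sqrt r)^2}2\le k(1+a)-\frac{(1-\sqrt r)^2}2.$$

Use the first estimate if $r\ge9/16$ and the second otherwise. In both cases,

$$\tau\le1+a-\frac1{32k}.$$

If $\tau\le2$, this yields $(1+\frac1{64k})\tau\le1+a$. If $\tau>2$, the same inequality follows from (4.4), because $(1+\tau^2)/2\ge5\tau/4$.

The new value is therefore at most $\sum_jT_j(1+a_j)$, which is at most $V$ by (4.3). □

**Algorithm 4.2.** Fix $\delta>0$. Call every $f_i$ at $0$, and set $\Pi_i=[-5,5]^{k_i}$ and $w_i=1$. Repeat the following steps.

1. If $\overline\mu-\underline\mu\le\delta$, stop and return a point $\hat x\in X$ that attains $\overline\mu$.
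2. Find a configuration $(z,L)$ of maximal value, and write $z_j=(y_j,u_j,t_j)$.
3. Choose an index $i$ with $t_i\le\langle u_i,y_i\rangle$. Call $f_i$ at $y_i$, obtaining a subgradient $g$.
4. Replace $\Pi_i$ by $\Pi_i\cap\mathscr E(y_i,g)$ and $w_i$ by $(1+\frac1{64k_i})w_i$.

**Theorem 4.3.** *For problem (3.1), Algorithm 4.2 is well defined and stops with $f(\hat x)\le\min_Xf+\delta$. For every $i$, the number of calls to $f_i$ is at most*

$$300\,m_i\log\big(3N(1+M_i/\delta)\big).\tag{4.5}$$

*Proof.* Whenever Step 1 does not stop, Lemma 3.2 supplies a configuration with matrices $\frac{\rho_j}2I$. So Step 2 is possible, and Step 3 is possible by (3.4). The choice of $i$ says precisely that $z_i$ is not in the interior of $\mathscr E(y_i,g)$. By Lemma 4.1, the maximal value never increases. Initially it is at most $\sqrt5N$, since Hadamard's inequality gives $\det L_j\le5^{k_j}$.

Suppose that Step 2 is reached after $n_i$ cuts in block $i$. The configuration from Lemma 3.2 shows that

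$$\Big(1+\frac1{64k_i}\Big)^{n_i}\sqrt{\frac{\rho_i}2}\le\sqrt5N.$$

Since $k_i\le3m_i$ and $1/\rho_i\le N(1+M_i/\delta)$, we obtain

$$n_i\le65k_i\log\big(N\sqrt{10/\rho_i}\big)\le293\,m_i\log\big(3N(1+M_i/\delta)\big).$$

This holds for every $i$, so the algorithm stops. Adding the initial call and a possible last call gives (4.5). At termination, $f(\hat x)\le\overline\mu\le\underline\mu+\delta\le\min_Xf+\delta$. □

**Theorem 4.4.** *Let each $A_i$ have finite rank $m_i\ge1$, let $\operatorname{dist}(x_0,\mathscr S)\le R$, and let $\varepsilon_i,\delta\in(0,1]$. With the data (3.2), Algorithm 4.2 returns $\hat x\in C$ satisfying (3.3). For every $i$, it uses at most*

$$300\,m_i\log\frac{9N}{\varepsilon_i\delta}$$

*projections onto $Q_i$. In particular, $\delta=1$ and $\varepsilon_i=\varepsilon$ give a projection method whose $i$th cost is at most $300\,m_i\log(9N/\varepsilon)$.*

*Proof.* Combine Theorems 3.1 and 4.3, using $1+M_i/\delta\le3/(\varepsilon_i\delta)$. □

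Restarting removes the need to know $R$ and gives strong convergence.

**Corollary 4.5.** *Let $\mathscr S\ne\emptyset$, and let each $A_i$ have finite rank $m_i\ge1$. For $k\ge1$, put $\theta_k=(2N)^{-2^k}$, and let $x_k$ be the output of Algorithm 4.2 for (3.2) with*

$$R=R_k=\operatorname{dist}(x_0,C)+\theta_k^{-1},\qquad\varepsilon_i=\delta=\theta_k^3.$$

*Then $x_k\to P_{\mathscr S}(x_0)$ strongly. If $n_{i,k}$ is the total number of projections onto $Q_i$ in the first $k$ runs, then for all large $k$ and every $i$,*

$$\operatorname{dist}(A_ix_k,Q_i)\le\|A_i\|\exp\Big(-\frac{n_{i,k}}{6000\,m_i}\Big).$$

*Proof.* The set $X$ is nonempty in every run, so Theorem 4.3 applies. Since $9N\le\theta_k^{-4}$, run $k$ uses at most $3000\,m_i\log(1/\theta_k)$ projections onto $Q_i$. Summation gives $n_{i,k}\le6000\,m_i\log(1/\theta_k)$.

For large $k$, we have $R_k\ge\operatorname{dist}(x_0,\mathscr S)$ and $\theta_k^2R_k\le1$. Then (3.3) gives $\operatorname{dist}(A_ix_k,Q_i)\le\theta_k\|A_i\|$, which proves the estimate. Since $\theta_k^3R_k^2\to0$, Lemma 2.2 gives the convergence. □

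If $\dim H<\infty$ and $C$ is also available only through projections, one may treat it as an additional output with $A_0=I$, as in (1.2), and take $H$ as the input set. Theorem 4.4 then counts the projections onto $C$ as well, and gives $\operatorname{dist}(\hat x,C)\le\varepsilon_0R$ in place of $\hat x\in C$.

## 5. LOWER BOUNDS FOR PROJECTION METHODS

Consider the following game in $\mathbb R^d$, starting from $K_0=\mathbb B$. In round $t\ge1$:

1. A *seeker* names a sign $s_t\in\{+1,-1\}$.
2. A *hider* announces a nonempty compact convex set $K_t\subset K_{t-1}$.
3. The seeker picks $y_t\in K_t$.

Let $Y_n^\pm=\{y_t:t\le n,\ s_t=\pm1\}$. The hider tries to keep the convex hulls of these two sets apart.

**Lemma 5.1.** *There are absolute constants $c_0,c_1>0$ such that, for every $d\ge2$, the hider can ensure*

$$\operatorname{dist}(\operatorname{conv}Y_n^+,\operatorname{conv}Y_n^-)\ge\frac{c_0}d\,e^{-c_1n/d}$$

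*for all $n$ for which both sets are nonempty.*

*Proof.* Fix the absolute constants

$$\begin{gathered}\beta_1=2^{-32}18^{-4},\qquad\kappa=\frac{\beta_1}4,\qquad\rho=\frac1{40},\qquad\delta=\frac{\kappa\rho^2}4,\\ \gamma=\frac{\kappa\rho\delta}2,\qquad\beta=2^{-32}\Big(\frac\delta2\Big)^4,\qquad\ell=\log\frac1\beta.\end{gathered}$$

Steps 1–4 treat $d\ge6\ell$, and Step 5 treats the remaining dimensions.

*Step 1. The state.* The hider maintains two decreasing convex bodies $K,U\subset\mathbb B$ whose centroids are orthogonal. The body $K$ lies in the last announced set, and $U$ consists of separating vectors. Initially $K=U=\mathbb B$.

Choose affine coordinates $\xi$ for $y\in K$ and $\omega$ for $u\in U$ in which the two bodies are isotropic. Then

$$\langle u,y\rangle=b(\xi,\omega)=\langle p,\xi\rangle+\langle q,\omega\rangle+\langle M\xi,\omega\rangle$$

for some vectors $p,q$ and a matrix $M$. Put $\Gamma=\max\{\|p\|,\|q\|,\|M\|\}$. Neither $\Gamma$ nor the singular values of $M$ depend on the choice of coordinates.

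Suppose that we pass to sub-bodies which, in these coordinates, have centroids $\xi^1,\omega^1$ and covariances $F^2,G^2$. If $b(\xi^1,\omega^1)=0$, we obtain a new state, with data

$$p'=F(p+M^\top\omega^1),\qquad q'=G(q+M\xi^1),\qquad M'=GMF.\tag{5.1}$$

*Step 2. Thinning.* Suppose that the third largest singular value of $M$ is less than $\kappa\Gamma$. Write $M=M_1+M_2$, where $\operatorname{rank}M_1\le2$, $\|M_1\|\le\Gamma$ and $\|M_2\|<\kappa\Gamma$.

Apply Lemma 2.4 with center $0$ and radius $1/18$ to both bodies. For $K$ use $E=\mathbb Rp+\operatorname{ran}M_1^\top$, and for $U$ use $E=\mathbb Rq+\operatorname{ran}M_1$. Each body keeps at least the fraction $\beta_1\ge\beta$ of its volume. By (5.1),

$$\|p'\|,\|q'\|\le\frac\Gamma{18},\qquad\|M'\|\le\frac\Gamma{18^2}+\frac{\kappa\Gamma}{\beta_1}<\frac\Gamma2.$$

Thus $\Gamma'\le\Gamma/2$. The hider repeats this operation whenever it applies. It uses no round of the game.

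*Step 3. Playing a round.* Suppose that the third singular value is at least $\kappa\Gamma$, and that the seeker names $s_t$. Replace $b$ by $s_tb/\Gamma$. Then $\|p\|,\|q\|,\|M\|\le1$, and there is a three-dimensional subspace $W$ on which $\|M^\top\omega\|\ge\kappa\|\omega\|$.

Choose $\omega^0\in W$ with $\|\omega^0\|=\rho$, $\omega^0\perp q$ and $\langle p,M^\top\omega^0\rangle\ge0$. Put $p^0=p+M^\top\omega^0$. Then $\kappa\rho\le\|p^0\|\le2$, and

$$b(\xi,\omega)=\langle p^0,\xi\rangle+\langle q+M\xi,\omega-\omega^0\rangle.\tag{5.2}$$

The hider announces $K_t=\{\xi\in K:\langle p^0,\xi\rangle\ge\gamma\}$. This set is nonempty, because Lemma 2.4 shows that $\delta p^0/\|p^0\|\in K$.

Let $\zeta\in K_t$ be the seeker's point, and choose a unit vector $g$ with $q+M\zeta=\|q+M\zeta\|g$. Choose a unit vector $v\in W$ orthogonal to $q$ and $Mp^0$, with its sign chosen so that $\langle g,v\rangle\ge0$. Set

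$$\omega^1=\omega^0+\delta g+\rho v,\qquad\xi(\tau)=\delta\frac{p^0}{\|p^0\|}+\tau\frac{M^\top v}{\|M^\top v\|}\quad(|\tau|\le\rho).$$

All these points have norm at most $1/18$. Since $M^\top v\perp p^0$, (5.2) gives

$$b(\xi(\tau),\omega^1)=\delta\|p^0\|+\delta\langle q+M\xi(\tau),g\rangle+\rho\tau\|M^\top v\|.$$

The sum of the first two terms has modulus at most $4\delta=\kappa\rho^2$. At $\tau=\pm\rho$, the last term has the sign of $\tau$ and modulus at least $\kappa\rho^2$. Hence $b(\xi^1,\omega^1)=0$ for some $\xi^1=\xi(\tau)$.

Apply Lemma 2.4 with radius $\delta/2$ to both bodies. For $K$ use the center $\xi^1$ and $E=\mathbb Rp^0$. For $U$ use the center $\omega^1$ and $E=\mathbb Rg$.

On the new body $K'$ we have $\langle p^0,\xi\rangle\ge\frac\delta2\|p^0\|\ge\gamma$, so $K'\subset K_t$. On $U'$ we have $\langle g,\omega-\omega^0\rangle\ge\delta/2$, so (5.2) gives $b(\zeta,\omega)\ge\gamma$. In the original units,

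$$s_t\langle u,y_t\rangle\ge\gamma\Gamma\qquad(u\in U').\tag{5.3}$$

Each body keeps at least the fraction $\beta$ of its volume, and (5.1) gives $\Gamma'\le2\Gamma/\beta$.

*Step 4. Counting.* Initially $\Gamma=1/(d+2)$. After $n$ rounds and $j$ thinnings, we therefore have

$$d\Gamma\le(2/\beta)^n2^{-j}.$$

On the other hand, Lemma 2.3(1) and $|\mathbb B|\ge(2/\sqrt d)^d$ give

$$(d\Gamma)^d\ge d^d|\det M|\ge\frac{d^d|K||U|}{(2\pi e)^d}\ge\beta^{2(n+j)}e^{-2d}.$$

Put $\Delta=\max\{0,\log(1/(d\Gamma))\}$. The first inequality yields $j\le3\ell n+\frac32\Delta$. The second then yields

$$d\Delta\le2\ell(n+j)+2d\le8\ell^2n+3\ell\Delta+2d.$$

Since $d\ge6\ell$, it follows that $\Delta\le16\ell^2n/d+4$. In particular, only finitely many thinnings occur before each round, and

$$\Gamma\ge d^{-1}e^{-4}e^{-16\ell^2n/d}.$$

The bodies $U$ decrease and lie in $\mathbb B$. Thus any vector in the current $U$ satisfies (5.3) for all rounds played so far, with the respective values of $\Gamma$. This proves the lemma for $d\ge6\ell$.

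*Step 5. Bounded dimensions.* For $2\le d<6\ell$, it suffices to achieve the separation $64^{-n}$ in a plane, since $64^{-n}\ge e^{-30\ell n/d}$. Put $a_t=8^{-t}/2$ and $h_t=64^{-t}/2$. After $t$ rounds, the hider has a number $\alpha_t$ and an affine function $\varphi_t$ such that

$$\Omega_t=\{(\xi,\eta):|\xi-\alpha_t|\le a_t,\ |\eta-\varphi_t(\xi)|\le h_t\}\subset K_t.$$

Initially $\alpha_0=0$ and $\varphi_0=0$. Given the next sign $s$, the hider announces

$$K_{t+1}=\{(\xi,\eta)\in\Omega_t:s(\eta-\varphi_t(\xi))\ge h_t/2\}.$$

If the seeker picks $(\xi',\eta')$, choose $\chi=\pm1$ with $\chi(\xi'-\alpha_t)\le0$, and set

$$\alpha_{t+1}=\alpha_t+\tfrac34\chi a_t,\qquad\varphi_{t+1}(\xi)=\varphi_t(\xi)+s\chi8^{-t}(\xi-\alpha_t).$$

On $\Omega_{t+1}$, the ratio $s(\eta-\varphi_t(\xi))/h_t$ differs from $\frac34$ by at most $\frac18+\frac1{64}$. Hence $\Omega_{t+1}\subset K_{t+1}$.

Moreover, $s(\eta'-\varphi_{t+1}(\xi'))\ge h_t/2$. All later updates together change the value of the affine function at $\xi'$ by at most $2a_t\sum_{j>t}8^{-j}=2h_t/7$. Consequently,

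$$s(\eta'-\varphi_n(\xi'))\ge\tfrac3{14}h_t\ge6\cdot64^{-n}\qquad(n>t).$$

The slope of $\varphi_n$ has modulus at most $8/7$, so the two hulls are at distance at least $64^{-n}$. □

The game yields a single hard instance that works for all $n$.

**Theorem 5.2.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $d\ge2$. Consider any deterministic procedure that requests projections onto two unknown sets in $\mathbb R^d$ and proposes a point $x_n$ after $n$ requests. There are compact convex sets $S^+,S^-\subset\mathbb B$ with a common point for which*

$$\operatorname{dist}(x_n,S^+)+\operatorname{dist}(x_n,S^-)\ge\frac{c_2}d\,e^{-c_3n/d}\qquad\text{for all }n\ge0.$$

*Proof.* After each proposal $x_n$, insert requests for its projections onto both sets, and withhold their answers from the procedure. We answer all requests by playing the game of Lemma 5.1.

Suppose that request $t$ asks for the projection of $p$ onto $S^s$. Name the sign $s$ and obtain $K_t$ from the hider. Answer with the projection $a_t$ of $p$ onto $\operatorname{conv}(Y_{t-1}^s\cup K_t)$. Since $K_t$ is convex, there is $y_t\in K_t$ such that $a_t\in\operatorname{conv}(Y_{t-1}^s\cup\{y_t\})$. Play this point.

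The compact convex sets $S_t^\pm=\operatorname{conv}(Y_t^\pm\cup K_t)$ decrease with $t$. Put $S^\pm=\bigcap_tS_t^\pm$. Both sets contain $\bigcap_tK_t\ne\emptyset$, and $S^\pm$ contains every $Y_t^\pm$.

The answer $a_t$ is the projection of $p$ onto $S_t^s$, and it belongs to $S^s\subset S_t^s$. It is therefore the projection onto $S^s$. So all answers are correct for this one instance.

The two projections of $x_n$ lie in $\operatorname{conv}Y_{3n+2}^+$ and $\operatorname{conv}Y_{3n+2}^-$, respectively. Lemma 5.1 and the triangle inequality finish the proof, with $c_2=c_0e^{-c_1}$ and $c_3=3c_1$. □

In particular, no deterministic projection method has superlinearly decreasing residuals on all consistent pairs of convex sets, even in the plane.

Let $\kappa_i$ denote the ratio of the largest to the smallest nonzero singular value of $A_i$.

**Theorem 5.3.** *There are absolute constants $c_4,c_5>0$ with the following property. Fix any operators $A_1,\dots,A_N$, and suppose that $A_i$ has finite rank $m_i\ge4$. Every projection method has $i$th cost at least*

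$$c_4\,m_i\log\frac{c_5}{m_i\kappa_i\varepsilon},\tag{5.4}$$

*even if it is told all $Q_j$ with $j\ne i$. Consequently, if all the ranks are finite and positive and*

$$\varepsilon\le\min\Big\{\frac1{9N},\Big(\frac{c_5}{m_i\kappa_i}\Big)^2\Big\},$$

*then the least possible $i$th cost lies between $\frac{c_4}2m_i\log(1/\varepsilon)$ and $600\,m_i\log(1/\varepsilon)$. The method of Theorem 4.4 meets the upper bound for all such $i$ at once.*

*Proof.* Put $d=\lfloor m_i/2\rfloor$, so that $d\ge2$ and $d\ge m_i/3$. Embed $\mathbb R^d\times\mathbb R^d$ isometrically in the range of $A_i$. Let $A_i^\dagger$ be the pseudoinverse, whose norm is $\kappa_i/\|A_i\|$, and let $a=R\|A_i\|/(\sqrt2\kappa_i)$.

For compact convex sets $S^\pm\subset\mathbb B$ with a common point, define

$$C=x_0+\{A_i^\dagger(v,v):v\in\mathbb R^d\},\qquad Q_i=A_ix_0+a(S^+\times S^-),\qquad Q_j=H_j\quad(j\ne i).$$

Only $Q_i$ depends on $S^\pm$. If $v\in S^+\cap S^-$, then $x_0+aA_i^\dagger(v,v)$ is a solution within distance $R$ of $x_0$. A projection onto $Q_i$ can be computed from one projection onto each of $S^+$ and $S^-$.

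Any output in $C$ has the form $\hat x=x_0+aA_i^\dagger(v,v)$, and

$$\frac{\operatorname{dist}(A_i\hat x,Q_i)}{R\|A_i\|}\ge\frac{\operatorname{dist}(v,S^+)+\operatorname{dist}(v,S^-)}{2\kappa_i}.$$

A method with $i$th cost $n$ thus gives a procedure that proposes $v$ after $2n$ requests, if we add idle requests where necessary. Theorem 5.2 yields

$$\varepsilon\ge\frac{c_2}{2\kappa_id}\,e^{-2c_3n/d}\ge\frac{c_2}{\kappa_im_i}\,e^{-6c_3n/m_i}.$$

This is (5.4), with $c_4=1/(6c_3)$ and $c_5=c_2$. The remaining assertions follow from (5.4) and Theorem 4.4. □

**Remark 5.4.** These results count projections. They do not count the work of solving the auxiliary convex programs in Algorithm 4.2, which we assume to be solved exactly. The algorithm is sequential, and we do not claim that it can be run in $O(\max_im_i\log(2N/\varepsilon))$ parallel rounds. The lower bounds do not cover randomized methods, and Theorem 5.3 does not cover outputs of rank at most three.
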